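# Switching a parallel queue on and off when customers either arrive or depart in groups

Claude

*Autonomous unpublished manuscript*

#### Abstract

A queue with infinitely many exponential servers is switched on and off as a whole, under linear holding costs, a constant running cost and fixed switching costs. For the $M/M/\infty$ queue, Feinberg and Zhang proved that the average cost is minimized either by always running the system or by a two-threshold $(M,N)$-policy. We prove this for three wider classes: single Poisson arrivals with binomial group departures; compound Poisson arrivals of finite mean batch size with independent services; and $GI/M/\infty$ queues switched only at arrival epochs. In the second class one scalar equation determines the optimal thresholds. An example shows that the theorem can fail when customers both arrive and depart in groups. For the $M/M/\infty$ queue itself, we show that for every discount rate a full-service policy or an $(M,N)$-policy is optimal from all initial states.

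## I. Introduction

Customers arrive at a facility with an unlimited number of servers. While the facility is on, each customer in it completes service at rate $\mu$. While it is off, nobody is served. Each customer costs $h>0$ per unit time, and running the facility costs $c>0$ per unit time. A shut-down costs $s_0\ge0$ and a start-up costs $s_1\ge 0$, where $K=s_0+s_1>0$.

An $(M,N)$-policy shuts the facility down when at most $M$ customers remain and starts it when at least $N$ are present. For Poisson arrivals and independent services, Feinberg and Zhang [5] proved that such a policy, or the policy that always runs the system, is average-cost optimal. They derived this from the structure of optimal policies for discount rates near zero. Their later paper [6], the strongest result on this problem known to us, computes the thresholds by linear programming. In both papers the queue length moves by unit steps.

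Our main result, Theorem 3, extends their theorem to the following cases.

- **Case 1.** Arrivals are single and Poisson. Customers may depart in groups, through an arbitrary mixture of individual services and binomial thinnings.
- **Case 2.** Arrivals are compound Poisson, with any batch distribution of finite mean. Services are independent.
- **Case 3.** Arrivals are single and form a renewal process with a finite mean interarrival time. Services are independent, and switching is allowed only at arrival epochs.

Cases 1 and 2 each contain the model of [5], [6]. They cannot be merged: Theorem 5 gives a queue with group arrivals and group departures for which the conclusion is false. In Case 2, Theorem 4 obtains the optimal cost and thresholds from one explicit scalar equation. For the $M/M/\infty$ queue, Theorem 2 removes the restriction of [5] to small discount rates.

For a single server, threshold policies go back to Heyman [7] and Sobel [12], and hysteretic rate control was studied by Lu and Serfozo [10]. Batch arrivals were treated by Lee and Srinivasan [9] and by Federgruen and So [4], and batch service with switching costs by Deb [2]. Browne and Kella [1] optimized infinite-server queues within the class of $(0,N)$-policies. Recent threshold results for different models concern batching with abandonment [14] and switching of an Ornstein–Uhlenbeck process [15].

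Group departures arise in software maintenance, where one release helps many waiting users. Kulkarni et al. [8] found the best $(0,N)$-policy in such a model. It is suggested in [5], on the basis of a common fluid approximation, that $(M,N)$-policies are relevant when each release serves each user with probability $p$. Case 1 gives an exact optimality theorem for this mechanism when the times between releases are exponential.

Group jumps create a new difficulty. With unit steps, a stationary policy that keeps switching acts on its recurrent states as an $(M,N)$-policy, whatever its switching sets look like. With group jumps the queue enters these sets at many levels, so one has to prove that they have no holes. Section III does this for discounted costs. Section IV lets the discount rate vanish, as in [5], [6], and then gives the explicit solution and the counterexample.

## II. Problem Formulation

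A state is a pair $(i,\delta)$, where $i\in\mathbb N=\{0,1,\dots\}$ is the number of customers, and $\delta=1$ or $0$ according as the system is on or off. Intervals of queue lengths are intervals of integers.

In the *Poisson model*, batches arrive at rate $\lambda>0$. Their sizes are independent copies of an integer random variable $B\ge1$ with $EB<\infty$. Service is described by a finite measure $\Lambda$ on $[0,1]$ with total mass $\mu>0$. In a running system the queue length jumps from $i$ to $j<i$ at rate
$$q(i,j)=\binom ij\int p^{\,i-j-1}(1-p)^j\,\Lambda(dp),\qquad 0^0=1. \tag{1}$$
Thus each customer leaves individually at rate $\Lambda(\{0\})$. In addition, events that serve each customer independently with probability $p>0$ occur at rate $\Lambda(dp)/p$. This parametrization is borrowed from coalescent theory [11]. By the binomial theorem,
$$\sum_{j<i}(i-j)q(i,j)=\mu i. \tag{2}$$
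Case 1 is the Poisson model with $B\equiv1$. Case 2 is the Poisson model with $\Lambda$ concentrated at $0$.

Case 3 is the *renewal model*. Customers arrive singly, and the interarrival times are independent copies of $T>0$ with $ET<\infty$. Service times are independent and exponential with rate $\mu$. The first interarrival time begins at $0$, and switching is possible only at time $0$ and immediately after arrivals.

Let $X(t)$ be the queue length and $A(t)$ the number of customers who arrive in $(0,t]$. A policy is an adapted right-continuous status process $\delta(t)$ whose switching times $t_n\ge0$ do not accumulate. The filtration may contain additional information, provided the dynamics above hold with respect to it. The cumulative cost is
$$C(t)=\int_0^t\big(hX(s)+c\delta(s)\big)ds+\sum_{t_n\le t}s_{\delta(t_n)}.$$
For a policy $\pi$ and a discount rate $\alpha>0$, put
$$V^\pi_\alpha(i,\delta)=E^\pi_{(i,\delta)}\int_{[0,\infty)} e^{-\alpha t}dC(t),\qquad v^\pi(i,\delta)=\limsup_{t\to\infty}t^{-1}E^\pi_{(i,\delta)}C(t),$$
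and $V_\alpha=\inf_\pi V_\alpha^\pi$. A policy is *discount-optimal* or *average-cost optimal* if it minimizes the corresponding criterion at every initial state.

**Definition 1.** Let $Z_0,Z_1\subset\mathbb N$ be disjoint, with $\mathbb N\setminus Z_1$ finite. The policy that shuts a running system down exactly when $X\in Z_0$, and starts an idle one exactly when $X\in Z_1$, is called *regular*. In Case 3 it acts at the permitted epochs only. For $Z_0=[0,M]$ and $Z_1=[N,\infty)$ it is the *$(M,N)$-policy*. For $Z_0=\emptyset$ and $Z_1=[n,\infty)$ it is the *$n$-full-service policy*. The $0$-full-service policy is called *always-on*.

## III. Discounted Cost Criterion

Throughout this section $\alpha>0$ is fixed.

### A. Optimality Inequalities and Existence of Stationary Optimal Policies

We measure costs relative to permanent operation. By (2), every policy satisfies
$$EX(t)=i+EA(t)-\mu E\int_0^t\delta(s)X(s)\,ds. \tag{3}$$
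Let $A_\alpha=E\int_0^\infty e^{-\alpha t}dA(t)<\infty$. Taking Laplace transforms in (3) gives
$$(\mu+\alpha)E\int_0^\infty e^{-\alpha t}X\,dt=i+A_\alpha+\mu E\int_0^\infty e^{-\alpha t}(1-\delta)X\,dt.$$
Consequently,
$$V_\alpha^\pi(i,\delta)=W(i)-E\Big[\int_0^\infty e^{-\alpha t}(1-\delta(t))\,r(X(t))\,dt-\sum_ne^{-\alpha t_n}s_{\delta(t_n)}\Big], \tag{4}$$
where
$$W(i)=\frac{h(i+A_\alpha)}{\mu+\alpha}+\frac c\alpha,\qquad r(i)=c-\frac{h\mu\, i}{\mu+\alpha}.$$

Define the operators
$$\begin{aligned}
Sf(i)&=\sum_{j<i}q(i,j)\big(f(j)-f(i)\big),\\
L_0f(i)&=\lambda E\big[f(i+B)-f(i)\big]-\alpha f(i),\\
L_1f&=L_0f+S[f(\cdot+d)],
\end{aligned} \tag{5}$$
with $d=0$ in the Poisson model.

In the renewal model we use (1) and (5) with $d=1$, $B\equiv1$, and the auxiliary parameters
$$\lambda=\frac{\alpha Ee^{-\alpha T}}{1-Ee^{-\alpha T}},\qquad \Lambda(dp)=(\lambda+\alpha)\,p\,E\big[e^{-\alpha T};\,1-e^{-\mu T}\in dp\big].$$
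The function $r$ keeps the true service rate $\mu$. Suppose the status $a$ is held during one interarrival time, starting from level $i$. Then $X(T)=i+1$ if $a=0$, and $X(T)=1+\mathrm{Bin}(i,e^{-\mu T})$ if $a=1$. Hence
$$E\big[e^{-\alpha T}f(X(T))\big]-f(i)=\frac{L_af(i)}{\lambda+\alpha},\qquad E\int_0^Te^{-\alpha t}dt=\frac1{\lambda+\alpha}. \tag{6}$$

In both models $L_a+\alpha$ is the generator of a Markov chain. This gives the maximum principle
$$L_af(i)\le-\alpha f(i)\quad\text{if } f(j)\le f(i)\text{ for every } j\text{ reachable from } i\text{ in one jump}. \tag{7}$$

**Theorem 1.** In the Poisson model and in the renewal model, $V_\alpha(i,\delta)=W(i)-u_\delta(i)$, where $u_0,u_1$ are bounded and nonincreasing and $u_1\ge0$. The function $w=u_1-u_0+s_0$ satisfies $0\le w\le K$. With $Z_0=\{w=0\}$ and $Z_1=\{w=K\}$,
$$\begin{aligned}
L_1u_1&\le0, &&\text{with equality outside } Z_0,\\
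L_0u_0+r&\le0, &&\text{with equality outside } Z_1.
\end{aligned} \tag{8}$$
The policy $\pi_\alpha$ that shuts down exactly on $Z_0$ and starts exactly on $Z_1$ is discount-optimal.

*Proof.* Write $L_af=\nu_a(\Pi_af-f)$, where $\nu_a(i)$ is $\alpha$ plus the total jump rate and $\Pi_a$ is substochastic. Put $T_0f=\Pi_0f+r/\nu_0$ and $T_1f=\Pi_1f$. The map
$$(f_0,f_1)\mapsto\big(\max\{T_0f_0,\,T_1f_1-s_1\},\ \max\{T_1f_1,\,T_0f_0-s_0\}\big)$$
is monotone. It does not decrease the constant pair $(-s_1,0)$ and does not increase $(c/\alpha,c/\alpha)$. Its iterates from $(-s_1,0)$ therefore increase to a bounded fixed point $(u_0,u_1)$ with $u_1\ge0$.

The fixed-point equations give $u_a\ge T_au_a$, $u_0-s_0\le u_1$ and $u_1-s_1\le u_0$. If $u_1(i)>T_1u_1(i)$, then $u_1(i)=T_0u_0(i)-s_0\le u_0(i)-s_0$, so $i\in Z_0$. Likewise, $u_0(i)>T_0u_0(i)$ implies $i\in Z_1$. This proves (8) and $0\le w\le K$.

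For a policy of finite cost, consider
$$e^{-\alpha t}u_{\delta(t)}(X(t))+\int_0^te^{-\alpha s}(1-\delta(s))r(X(s))\,ds-\sum_{t_n\le t}e^{-\alpha t_n}s_{\delta(t_n)}.$$
A switch to status $a$ increases $u$ by at most $s_a$, with equality on $Z_a$. Together with (8), this makes the process a supermartingale, and a martingale under $\pi_\alpha$. In the Poisson model this is Dynkin's formula, which applies because $u$ is bounded and the jump rate is at most $\lambda+\mu(i+A(t))$. In the renewal model we observe the process at arrival epochs and use (6). Letting $t\to\infty$ and using (4) gives $V_\alpha^\pi\ge W-u_\delta$, with equality for $\pi_\alpha$.

Finally, run $\pi_\alpha$ with $i+1$ initial customers and tag one of them. The untagged customers form a system of the same kind with $i$ initial customers, for which the same status process is a policy. Since $r$ is decreasing, (4) gives $u_\delta(i)\ge u_\delta(i+1)$. ∎

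### B. Structure of Discount-Optimal Policies

We use the threshold introduced in [5],
$$n_\alpha=\Big\lceil\frac{(\mu+\alpha)(c+\alpha s_1)}{h\mu}\Big\rceil=\min\{i:\ r(i)+\alpha s_1\le0\}.$$

**Theorem 2.** Let $\alpha>0$ and suppose one of Cases 1–3 holds. Either the $n_\alpha$-full-service policy is discount-optimal, or there are integers $0\le M<N\le n_\alpha$ such that the $(M,N)$-policy attains $V_\alpha$ at the following initial states:

(i) in Cases 1 and 3, at all states $(i,1)$ and at all states $(i,0)$ with $i\le N$;

(ii) in Case 2, at all states $(i,\delta)$ with $i\ge M$;

(iii) for the $M/M/\infty$ queue, where Cases 1 and 2 both hold, at all states.

The proof uses three lemmas on the sets $Z_0,Z_1$ of Theorem 1. Put
$$\varphi=r+L_0(u_1-s_1),\qquad \psi=L_1(u_0-s_0).$$
These are the rates of gain from postponing a start-up and a shut-down, respectively. For the $M/M/\infty$ queue, the bound by $n_\alpha$ and part (c) of the next lemma go back to [5], [6].

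**Lemma 3.1.** The following hold in the Poisson model and in the renewal model.

(a) On $Z_0$ we have $\varphi>0\ge\psi$. On $Z_1$ we have $\psi>0\ge\varphi$.

(b) If $\varphi\le0$ on $[n,\infty)$, then $[n,\infty)\subset Z_1$. In particular, $[n_\alpha,\infty)\subset Z_1$.

(c) If $Z_0=\emptyset$, then $Z_1=[n_\alpha,\infty)$.

*Proof.* By the definition of $w$,
$$\varphi=(L_0u_0+r)-L_0(K-w),\qquad \psi=L_1u_1-L_1w. \tag{9}$$

(a) At a point of $Z_0$, the function $K-w$ attains its maximum $K$ and $-w$ attains its maximum $0$. The point is not in $Z_1$. So (7)–(9) give $\varphi\ge\alpha K$ and $\psi\le0$. The argument on $Z_1$ is symmetric.

(b) Let $m=\sup_{i\ge n}(K-w(i))$. For $i\ge n$ outside $Z_1$, (8) and (9) give $L_0(K-w)(i)\ge0$, so $K-w(i)\le\lambda m/(\lambda+\alpha)$. Thus $m=0$. Since $u_1$ is nonnegative and nonincreasing, $L_0u_1\le0$. Hence $\varphi\le r+\alpha s_1\le0$ on $[n_\alpha,\infty)$.

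(c) Here $\pi_\alpha$ never shuts down, so $u_1=0$ and $\varphi=r+\alpha s_1$. Apply (a) and (b). ∎

The next lemma handles group departures. It does not require $Z_1$ to be an interval.

**Lemma 3.2.** In Cases 1 and 3, let $N=\min Z_1$. If $Z_0\ne\emptyset$, then $Z_0=[0,M]$ for some $M<N$.

*Proof.* In these cases $L_1$ jumps upward by at most one.

*Step 1: comparison functions.* Let $z=1+\alpha/\lambda$, and let $R$ be the affine solution of $L_0R+r=0$. It is decreasing. Write $u_0(i)=R(i)+k(i)z^i$. Then
$$L_0u_0(i)+r(i)=\lambda z^{i+1}\big(k(i+1)-k(i)\big).$$
By (8), $k$ is nonincreasing, and $k(i+1)=k(i)$ for $i\notin Z_1$. Since $u_0$ is bounded, $k(i)\to0$, and so $k\ge0$.

For $b\in\mathbb N$, put $Q_b(i)=R(i)+k(b)z^i$ and $\psi_b=L_1(Q_b-s_0)$. Since $L_0Q_b=-r$,
$$\psi_b(i)=\ell(i)-k(b)z^d\sigma(i),\qquad \ell=\alpha s_0-r+SR,\quad \sigma=-S[z^{\,\cdot}]. \tag{10}$$
The function $\ell$ is affine and increasing, because $SR(i)$ is a positive multiple of $i$. With $z_p=p+(1-p)z\ge1$, formula (1) gives
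$$\sigma(i)=(z-1)\int\sum_{m=0}^{i-1}z^{\,i-1-m}z_p^m\,\Lambda(dp)\ge0 .$$
Thus $\sigma(i+1)-z\sigma(i)=(z-1)\int z_p^i\,\Lambda(dp)$ is nondecreasing in $i$, and $\psi_b(i+1)-z\psi_b(i)$ is decreasing in $i$. This yields the following property.

> (U) Once the sequence $z^{-i}\psi_b(i)$ strictly decreases, it decreases at every later step.

We have $u_0=Q_N$ on $[0,N]$ and $u_0(N+1)\le Q_N(N+1)$. Using (10) and Lemma 3.1(a), we obtain
$$\psi=\psi_N\ \text{ on } [0,N-1],\qquad \psi_b(N)\ge\psi_N(N)\ge\psi(N)>0\ \text{ for } b\ge N. \tag{11}$$

*Step 2: $Z_0$ has no point above $N$.* Suppose $x\in Z_0$ and $x>N$. Let $b$ be the smallest point of $Z_1$ above $x$. Then $k$ is constant on $[x,b]$. The function $y(i)=(k(i)-k(b))^+z^i$ is nonnegative, vanishes on $[x,\infty)$, and satisfies $y(i+1)\le zy(i)$. Moreover, $u_0=Q_b+y$ on $[0,b]$, and $u_0\le Q_b+y$ at $b+1$. Therefore
$$\psi(x)=\psi_b(x)+L_1y(x),\qquad \psi(b)\le\psi_b(b)+L_1y(b). \tag{12}$$

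Let $f=y(\cdot+d)$. For $i\ge x$ we have $L_1y(i)=\sum_{j<i}q(i,j)f(j)\ge0$. Pascal's rule and $f(i)=0$ give
$$L_1y(i+1)=\sum_{j<i}\binom ij\int p^{\,i-j-1}(1-p)^j\big[pf(j)+(1-p)f(j+1)\big]\Lambda(dp)\le zL_1y(i).$$
Hence $z^{-b}L_1y(b)\le z^{-x}L_1y(x)$.

By (11), (12) and Lemma 3.1(a), $\psi_b(x)\le\psi(x)\le0<\psi_b(N)$. So $z^{-i}\psi_b(i)$ strictly decreases somewhere between $N$ and $x$, and (U) gives $z^{-b}\psi_b(b)\le z^{-x}\psi_b(x)$. Adding the two inequalities and using (12),
$$z^{-b}\psi(b)\le z^{-x}\psi(x)\le0 .$$
This contradicts Lemma 3.1(a), since $b\in Z_1$. Thus $M=\max Z_0<N$.

*Step 3: $Z_0$ has no holes.* By (11) and Lemma 3.1(a), $\psi_N(M)\le0<\psi_N(N)$. A point $j<M$ with $\psi_N(j)>0$ would contradict (U). So $\psi\le0$ on $[0,M]$.

Suppose the maximum of $w$ over $[0,M]$ is positive and is attained at $j$. Then $j<M$, so all jumps from $j$ stay in $[0,M]$, and (7) gives $L_1w(j)<0$. But $j\notin Z_0$, so (8) and (9) give $L_1w(j)=-\psi(j)\ge0$. Hence $w=0$ on $[0,M]$. ∎

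For group arrivals we use the functions
$$H(x)=\frac\lambda\mu\int_0^x\frac{1-Ey^B}{1-y}\,dy,\qquad F(i)=\int_0^1x^i(1-x)^{\alpha/\mu-1}e^{-H(x)}dx .$$
Note that $H(1)\le\lambda EB/\mu<\infty$. The function $F$ is known from first-passage theory for branching processes with immigration [3], [13]. We verify the one property of it that we need.

**Lemma 3.3.** In Case 2, suppose $Z_0\neq\emptyset$ and let $M=\max Z_0$. Then $Z_1\cap[M,\infty)=[N,\infty)$ for some $N>M$.

*Proof.* By Lemma 3.1(b), $M$ is finite. Let $\omega(x)=(1-x)^{\alpha/\mu}e^{-H(x)}$, which is decreasing. Direct calculation gives
$$L_0F(i)=\mu\int_0^1x^i\omega'(x)\,dx,\qquad SF(i)=\mu\int_0^1ix^{i-1}\omega(x)\,dx .$$
Integration by parts shows that $L_1F(i)=0$ for $i\ge1$.

Thus $F$ and $u_1$ are bounded and are both annihilated by $L_1$ above $M$. A running system started at $i\ge M$ cannot jump over $M$. If $\tau$ is its hitting time of $M$, Dynkin's formula gives
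$$F(i)=F(M)\,E_ie^{-\alpha\tau},\qquad u_1(i)=u_1(M)\,E_ie^{-\alpha\tau}. \tag{13}$$
Since $L_0$ jumps only upward, for $i\ge M$ we get
$$\varphi(i)=r(i)+\alpha s_1-\frac{\mu\,u_1(M)}{F(M)}\int_0^1x^i\,|\omega'(x)|\,dx .$$
Each sequence $i\mapsto x^i$ is convex, and $u_1(M)\ge0$. So $\varphi$ is concave on $[M,\infty)$ and tends to $-\infty$. By Lemma 3.1(a), $\varphi(M)>0$. Hence there is $N>M$ such that $\varphi>0$ on $[M,N-1]$ and $\varphi\le0$ on $[N,\infty)$. Lemma 3.1(a) and (b) complete the proof. ∎

*Proof of Theorem 2.* If $Z_0=\emptyset$, apply Lemma 3.1(c). Otherwise take $M,N$ from Lemma 3.2 or Lemma 3.3. Then $N\le n_\alpha$ by Lemma 3.1(b). On the set of states listed in (i) or (ii), respectively, $\pi_\alpha$ agrees with the $(M,N)$-policy, and the process never leaves that set. In (iii) both lemmas apply, so $Z_0=[0,M]$ and $Z_1=[N,\infty)$. ∎

## IV. Average Cost Criterion

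### A. Structure of Average-Cost Optimal Policies

Let $n^*=\lfloor c/h\rfloor+1$. We now state the main result.

**Theorem 3.** In each of Cases 1–3, either the always-on policy or an $(M,N)$-policy with $0\le M<N\le n^*$ is average-cost optimal.

The two lemmas below hold in the renewal model and in every Poisson model.

**Lemma 4.1.** Under a regular policy, $t^{-1}EC(t)$ has a finite limit that does not depend on the initial state. In the Poisson model, $EX(t)$ is also bounded in $t$.

*Proof.* Let $[n,\infty)\subset Z_1$. In the Poisson model the drift of $X$ is at most $\lambda EB+\mu n-\mu X$, which bounds $EX(t)$. In the renewal model $E_iX(T)\le iEe^{-\mu T}+n+1$.

Next, some state is accessible from all states. Indeed, arrivals lead to a running state above $n$. In the Poisson model, single departures then lead to level $\max(Z_0\cup\{0\})$, unless $\Lambda$ is concentrated at $1$, in which case one jump leads to level $0$. In the renewal model, all customers may leave before the next arrival.

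By the Foster–Lyapunov criterion, the integral of $1+X$ up to the next visit to this state has finite mean from every initial state. In the renewal model the same holds for the sum over arrival epochs. The expected cost per unit time, or per interarrival time, is $O(1+X)$, including switching costs. The renewal-reward theorem gives the claim. ∎

**Lemma 4.2.** There is $\alpha>0$ such that $n_\alpha=n^*$ and $\pi_\alpha$ is average-cost optimal.

*Proof.* For all small $\alpha$ we have $n_\alpha=n^*$. By Lemma 3.1(b), the corresponding policies $\pi_\alpha$ belong to a finite set of regular policies. So $\pi_{\alpha_m}=\pi$ for one policy $\pi$ and some sequence $\alpha_m\downarrow0$.

Every policy $\pi'$ satisfies $\alpha V_\alpha^{\pi'}=\alpha^2\int_0^\infty e^{-\alpha t}E^{\pi'}C(t)\,dt$. Together with Lemma 4.1, this gives, at every initial state,
$$v^{\pi'}\ge\limsup_m\alpha_mV^{\pi'}_{\alpha_m}\ge\lim_m\alpha_mV^\pi_{\alpha_m}=v^\pi. \qquad ∎$$

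*Proof of Theorem 3.* Take $\pi_\alpha$ from Lemma 4.2. If $Z_0=\emptyset$, then from any running state it generates the same process as the always-on policy. Otherwise, by the proof of Theorem 2, from $(N,1)$ it generates the same process as an $(M,N)$-policy with $N\le n^*$. By Lemma 4.1, the average costs then agree at all initial states. ∎

### B. Computation of the Thresholds

Consider the Poisson model. Let $v_\infty=c+h\lambda EB/\mu$. Let $U_j$ be the probability that $j$ is one of the partial sums $0,B_1,B_1+B_2,\dots$ of the batch sizes. For $\gamma\ge0$, define
$$\theta_k=1+\int_0^1x^kH'(x)e^{H(1)-H(x)}dx,\qquad f_\gamma(k)=c-hk-\gamma\theta_k,\qquad G_\gamma(i)=\sum_{j\ge0}U_j\,f_\gamma(i+j)^+ .$$
Only terms with $i+j<c/h$ contribute to the last sum.

**Theorem 4.** (i) In every Poisson model, the always-on policy has average cost $v_\infty$. It is average-cost optimal if and only if
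$$\sum_{j\ge0}U_j(c-hj)^+\le\lambda K. \tag{14}$$

(ii) In Case 2, suppose (14) fails. Then the equation $\max_iG_\gamma(i)=\lambda K$ has a unique root $\gamma>0$, and the minimal average cost is $v_\infty-\gamma$. It is attained by the $(M,N)$-policy in which $M$ is the largest maximizer of $G_\gamma$ and $N=\min\{k>M:f_\gamma(k)\le0\}$.

For the $M/M/\infty$ queue, $U_j\equiv1$ and (14) is the criterion in [5, Corollary 6]. With $\rho=\lambda/\mu$, the equation in (ii) becomes
$$\sum_{k\ge0}\Big(c-hk-\gamma-\gamma\rho\int_0^1x^ke^{\rho(1-x)}dx\Big)^+=\lambda K,$$
and $M,\dots,N-1$ are exactly the indices of the positive terms.

*Proof.* (i) By (3) and Lemma 4.1, a regular policy has average cost $v_\infty-\gamma^\pi$, where
$$\gamma^\pi=\lim_{t\to\infty}\frac1tE\Big[\int_0^t(1-\delta)(c-hX)\,ds-K\cdot\#\{\text{shut-downs in }[0,t]\}\Big].$$
An idle period that starts at level $i$ spends expected time at most $U_j/\lambda$ at level $i+j$. Its expected contribution, including the charge $K$, is therefore at most $\lambda^{-1}\sum_jU_j(c-hj)^+-K$.

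If (14) holds, then $\gamma^\pi\le0$ for every regular policy, and the always-on policy is optimal by Lemma 4.2. If (14) fails, the $(0,n^*)$-policy attains this positive bound in each cycle. Its cycles have finite mean length, so it is strictly better than always-on.

(ii) Let $m_i$ be the mean time a running system needs to pass from $i$ to $i-1$. As in (13), this time has Laplace transform $F(i)/F(i-1)$. As $\alpha\downarrow0$, the probability density $(\alpha/\mu)(1-x)^{\alpha/\mu-1}$ concentrates at $1$, so $\alpha F(i-1)\to\mu e^{-H(1)}$. Hence
$$m_i=\lim_{\alpha\downarrow0}\frac{F(i-1)-F(i)}{\alpha F(i-1)}=\frac1\mu\int_0^1x^{i-1}e^{H(1)-H(x)}dx,$$
and $\theta_k=1+\lambda E[m_{k+1}+\dots+m_{k+B}]$.

Under an $(M',N')$-policy, the idle period visits $k\in[M',N'-1]$ with probability $U_{k-M'}$. Such a visit lasts $1/\lambda$ on average. The batch that ends it adds $E[m_{k+1}+\dots+m_{k+B}]$ to the mean length of the next running period. Therefore
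$$\gamma^{(M',N')}=\frac{\sum_{k=M'}^{N'-1}U_{k-M'}(c-hk)-\lambda K}{\sum_{k=M'}^{N'-1}U_{k-M'}\theta_k}. \tag{15}$$

The function $\gamma\mapsto\max_iG_\gamma(i)$ is continuous, exceeds $\lambda K$ at $0$, and vanishes at $c$. It is strictly decreasing while positive. So the root $\gamma$ exists and is unique. For all $M'<N'$,
$$\sum_{k=M'}^{N'-1}U_{k-M'}f_\gamma(k)\le G_\gamma(M')\le\lambda K, \tag{16}$$
which by (15) means $\gamma^{(M',N')}\le\gamma$.

Now $G_\gamma(i)=f_\gamma(i)^++EG_\gamma(i+B)$. Since $M$ is the largest maximizer, $f_\gamma(M)>0$. The sequence $\theta_k$ is convex, so $f_\gamma$ is concave. Within $[M,\infty)$ it is therefore positive exactly on $[M,N-1]$. Thus both inequalities in (16) are equalities for $(M,N)$. Theorem 3 completes the proof. ∎

### C. Group Arrivals Together with Group Departures

**Theorem 5.** Consider the Poisson model with $\lambda=h=1$, $B\equiv12$, $K=7.35$ and $c=4/p$, where $\Lambda$ is a mass $1/p$ at the point $p$. For all sufficiently small $p>0$, no full-service policy and no $(M,N)$-policy is average-cost optimal.

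*Proof.* All limits are taken as $p\downarrow0$, with $p\le1/24$.

*Step 1: limiting costs.* In a running system with $X\ge1$, the drift of $X$ is $12-X/p\le-X/(2p)$. So the expected integral of $X$ until the system empties, starting from $i$, is at most $2pi$. Emptying thus takes mean time at most $2pi$ and has mean cost at most $9i$.

At a fixed level $m\ge1$, single departures occur at rate $m(1-p)^{m-1}/p$, and all other jumps have bounded total rate. Consider a run from level $i$ until the level is at most $j<i$. It follows that this run ends exactly at $j$ with probability tending to $1$. Its mean duration tends to $0$, and its mean cost tends to $4\sum_{m=j+1}^i1/m$.

Now consider shutting down at level $i$, waiting for $k$ batches, and running until the level is at most $i$. The mean duration tends to $k$, and the mean cost tends to
$$J(i,k)=7.35+ki+6k(k-1)+4\sum_{m=i+1}^{i+12k}\frac1m .$$
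A fixed $(M,N)$-policy regenerates at shut-downs at level exactly $M$. Each pair of an idle and a running period has bounded mean cost and duration, and ends in a regeneration with probability tending to $1$. Hence
$$v^{(M,N)}\to J(M,k)/k,\qquad k=\lceil(N-M)/12\rceil .$$

*Step 2: the best $(M,N)$-policy.* We have
$$J(i,k)-J(i-1,k)=k\Big(1-\frac{48}{i(i+12k)}\Big). \tag{17}$$
So for $k=1,2,3$ the unique minimizers in $i$ are $3,1,1$, respectively. The values are
$$g:=J(3,1)=16.2895\ldots,\qquad J(1,2)=32.6138\ldots>2g,\qquad J(1,3)>57>3g .$$
For $k\ge4$ we have $J(i,k)/k\ge18$. Thus $(3,1)$ is the unique minimizer of $J(i,k)/k$.

The levels visited in an idle period form an arithmetic progression whose last term is at least $N-12$. So $v^{(M,N)}\ge\min\{4/p,(N-12)/2\}\ge17$ for $N\ge46$. Full-service policies cost more than $4/p$. Only finitely many other pairs $(M,N)$ remain. Therefore, for small $p$, every best policy among the full-service and $(M,N)$-policies has $M=3$ and $4\le N\le15$.

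*Step 3: an improvement.* Fix one of these twelve policies, call it $\pi$, and note that $v^\pi\to g$. Define the net cost of a time interval as its cost minus $v^\pi$ times its length. A cycle between shut-downs at level $3$ has mean net cost $0$. Put $D(i,k)=J(i,k)-kg$.

With positive probability, the first running period of a cycle ends by a jump to level $2$. Then $\pi$ shuts down and waits for $k'=\lceil(N-2)/12\rceil\in\{1,2\}$ batches. The mean net cost of the rest of the cycle tends to $D(2,k')-4/3$.

Modify $\pi$ on this event in each cycle. Keep running until at most one customer remains, shut down, wait for two batches, start, and then follow $\pi$. The mean net cost of the rest of the cycle now tends to $D(1,2)-4/3$. By the values above and (17),
$$D(1,2)<0.035,\qquad D(2,1)=\tfrac1{15},\qquad D(2,2)=D(1,2)+\tfrac2{13}.$$
So for small $p$ the modified cycle has negative mean net cost. By the renewal-reward theorem, the modified policy started at $(3,1)$ has average cost less than $v^\pi$. ∎

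## V. Conclusions

Under linear holding costs, the theorem of Feinberg and Zhang needs unit steps in only one direction. It holds with binomial group departures when Poisson arrivals are single, and with batch arrivals of finite mean when services are independent. It also holds for $GI/M/\infty$ queues controlled at arrival epochs. It can fail when groups both arrive and depart.

For Poisson batch arrivals and independent services, one scalar equation gives the optimal thresholds. For the $M/M/\infty$ queue, a full-service policy or an $(M,N)$-policy is optimal for every discount rate. Nonexponential service times, and renewal arrivals with switching between arrivals, are not covered here.
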